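# Sharp Limits on the Number of Spline Moments in Uniform Inference via Minimum-Variance Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai, Huang and Zhang (2026) built bootstrap confidence bands for a general dose-response function from closed-form weights that balance $K$ sieve moments. With splines, their theory requires $K=o(N^{1/4})$. This paper determines how far that exponent can be raised for tensor-product splines of degree at least one. We assume a bounded score, a compactly supported kernel, an interior range of doses, and a weight function that the sieve approximates well. Let $h\asymp N^{-c_1}$ be an undersmoothing bandwidth, let $K\asymp N^{c_2}$, and let $d$ be the number of covariates.

The estimator has a centred linear representation when $c_2<(1+c_1)/2$. The band stays asymptotically exact on the larger range $c_2<\min\{(3+c_1)/4,\ (1+1/d)(1+c_1)/2\}$, because the bootstrap reproduces the leading bias. The dimension-dependent limit comes from holding the balancing target fixed in the bootstrap, and it disappears when the target is resampled.

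Counterexamples show that none of these exponents can be increased. Above $(3+c_1)/4$, every convex loss with a unique minimum admits a single randomized trial with no treatment effect in which coverage tends to zero along a subsequence. This happens for all nonnegative sub-exponential multipliers with mean and variance one. For piecewise linear sieves and $d\ge4$, a trial with an infinitely differentiable density makes coverage tend to zero along the whole sequence.

## 1 Introduction

Ai, Huang and Zhang (2026), henceforth AHZ, proposed uniform inference for the general dose-response function (GDRF) of Ai, Linton, Motegi and Zhang (2021), which covers mean, quantile and expectile curves. They chose weights of minimum variance subject to $K$ balancing equations. These weights have a closed form, so they can be recomputed in every bootstrap draw. Balancing more moments removes more confounding, but AHZ can allow only $K=o(N^{1/4})$ spline moments. This paper finds the growth rates at which their estimator and their band break down. With bandwidth $h\asymp N^{-c_1}$ and $d$ covariates, and under the conditions of Section 4, the answer is as follows.

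| Property | Critical exponent of $K$ | Limit as $c_1\downarrow1/5$ |
|---|---|---|
| Centred linear representation | $c_{\rm lin}=(1+c_1)/2$ | $3/5$ |
| Exact coverage, AHZ bootstrap | $c_{\rm fix}=\min\{c_{\rm res},(1+1/d)c_{\rm lin}\}$ | $\min\{4/5,\ 3(d+1)/(5d)\}$ |
| Exact coverage, target resampled | $c_{\rm res}=(3+c_1)/4$ | $4/5$ |

Each property holds below its exponent. Above it, the property fails for a fixed data distribution. The estimator has a bias of order $K/N$, and recomputing the weights copies that bias into the bootstrap. Two smaller terms are copied incorrectly. One has order $(K/N)^2$, and no admissible multiplier distribution gets it right. The other has order $K^{d/(d+1)}/N$ and arises because AHZ do not resample the right-hand side of the balancing equations.

Our paper also contributes to the literature on two-step estimation with a large first step. The bias of order $K/N$ is the many-covariates bias of Cattaneo, Jansson and Ma (2019), who treat a finite-dimensional parameter, smooth moment functions and $K=O(\sqrt N)$. Newey and Robins (2018) control such biases by cross-fitting. The idea that the bootstrap reproduces a bias of this kind automatically is due to Cattaneo and Jansson (2018), for kernel first steps. For continuous treatments, Sengupta and Imai (2026) study minimum-variance weights for scalar policy values with a fixed covariate basis. Takatsu and Westling (2025) and Jiang, Li, Ma and Zhang (2026) obtain bands from other estimators. To our knowledge, no earlier work locates the point at which the automatic bias correction of a bootstrap band stops. We do so for possibly non-smooth losses, in a range where the bias exceeds the standard error by a power of $N$.

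The paper is organized as follows. Section 2 sets up the model, and Section 3 describes the weights and the band. Section 4 states the upper and lower bounds. Section 5 gives a recentred band. All proofs are in the Appendix.

## 2 Basic Framework

We observe $N$ independent copies of $O=(Z,Y)\sim P$. Here $Z=(T,X)\in[0,1]^{d+1}$ consists of a treatment and $d\ge1$ covariates, and $Y=Y^*(T)$ is the response. Let $\mathcal L$ be a convex loss with a unique minimum at zero, and let $\mathcal L'$ be its right derivative. The GDRF $g(t)$ minimizes $E\mathcal L\{Y^*(t)-a\}$ over $a$. Under unconfoundedness it solves

$$E[\pi(Z)\mathcal L'\{Y-g(t)\}\mid T=t]=0,\qquad \pi=f_T/f_{T|X}.\tag{2.1}$$

We take (2.1) as the definition of $g$, and seek a band on a fixed compact interval $\mathcal T_0\subset(0,1)$.

Let $\mathcal V_1$ be the splines of degree $p\ge1$ on $[0,1]$ with knots $1/J,\dots,(J-1)/J$, all of one fixed multiplicity. Multiplicity $p+1$ gives discontinuous piecewise polynomials. The sieve is $\mathcal V=\mathcal V_1^{\otimes(d+1)}$. It has a basis $u_K$ and dimension $K\asymp J^{d+1}$. We write $P_N$ for the empirical mean, $\Pi$ for the $L^2(P)$ projection onto $\mathcal V$, and

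$$\pi_K=\Pi\pi,\qquad n=Nh,\qquad \kappa=K/N .$$

## 3 Minimum-Variance Weights and Uniform Inference Algorithm

Given multipliers $\xi_i$ and $\eta_i$, put

$$\widehat Q^\eta u=\frac1{N(N-1)}\sum_{i\ne j}\eta_i\eta_j\,u(T_i,X_j),\qquad 
\widehat\pi^\xi=u_K^\top\big(P_N\,\xi u_Ku_K^\top\big)^{-1}\widehat Q^\eta u_K .\tag{3.1}$$

Since $\mathcal V$ contains the constants, $\xi=\eta=1$ gives the minimum-variance weights of AHZ. Random $\xi$ with $\eta=1$ gives their bootstrap weights, and we call this the *fixed-target* bootstrap. We call the choice $\eta=\xi$ the *resampled-target* bootstrap.

Let $w_t=h^{-1}\mathcal K\{(T-t)/h\}$ and $V_t=(1,(T-t)/h)^\top$. Define $\widehat g^\xi(t)$ as the first coordinate of a minimizer of

$$\vartheta\mapsto P_N\big[\xi\,\widehat\pi^\xi w_t\,\mathcal L(Y-\vartheta^\top V_t)\big].$$

Its value is arbitrary if the inverse or the minimizer does not exist. The band is computed on a grid $\mathbb G\subset\mathcal T_0$.

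1. Compute $\widehat g$, with $\xi=\eta=1$.
2. For independent multiplier vectors $\xi^{(1)},\dots,\xi^{(B)}$, compute the bootstrap estimators $\widehat g^{(b)}$. Let $\widehat\sigma(t)$ be their sample standard deviation.
3. Let $\widehat C_\alpha$ be the empirical $1-\alpha$ quantile of $M_b=\max_{t\in\mathbb G}|\widehat g^{(b)}(t)-\widehat g(t)|/\widehat\sigma(t)$, $b\le B$.
4. Let $\widehat I$ be the band $\widehat g\pm\widehat C_\alpha\widehat\sigma$, interpolated linearly between grid points.

## 4 Theoretical Properties

### 4.1 Uniform Bahadur Representations

**Assumption 1.** The density of $Z$ is bounded above and away from zero. The function $\pi$ is Hölder continuous with some exponent $s_0\in(0,1]$, and $\inf_{u\in\mathcal V}\|\pi-u\|_\infty\le CK^{-\omega}$.

**Assumption 2.** The function $g$ has two bounded derivatives. There is $\epsilon_0>0$ such that, for all $z=(t,x)$ and $|a-g(t)|\le\epsilon_0$, the following hold given $Z=z$.

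(i) $\mathcal L'(Y-a)$ is bounded by $C$ and has variance at least $c>0$.

(ii) Its mean $\Lambda(a|z)$ satisfies $-C\le\partial_a\Lambda\le-c$ and $|\partial_a^2\Lambda|\le C$.

**Assumption 3.**

(i) $\mathcal K$ is a bounded symmetric density supported in $[-1,1]$.

(ii) $h\asymp N^{-c_1}$ and $K\asymp N^{c_2}$, with $1/5<c_1<1$, $0<c_2<1$ and $\omega c_2>(1-c_1)/2$.

(iii) The bootstrap multipliers are i.i.d., independent of the data, nonnegative and sub-exponential, with mean one and variance one. Their law does not depend on $N$.

(iv) $\sqrt n\le B\le N^C$. The grid is equally spaced, contains the endpoints of $\mathcal T_0$, and has between $N$ and $N^C$ points.

Assumption 2 covers quantiles under the usual conditions on the conditional density, and means and expectiles of bounded responses with a suitable conditional law. It requires no smoothness in $x$. Its boundedness condition is stronger than the moment conditions of AHZ. Assumption 3(ii) makes the smoothing bias $h^2$ and the sieve error $K^{-\omega}$ negligible against $n^{-1/2}$. Assumption 3(iii) includes the multipliers $2\times\text{Bernoulli}(1/2)$ suggested by AHZ.

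For $\theta\in\mathbb R^2$ and $e_1=(1,0)^\top$, define

$$f_{t,\theta}=w_tV_t\,\mathcal L'\{Y-g(t)-g'(t)(T-t)-\theta^\top V_t\},\qquad H_t=-\partial_\theta P(\pi f_{t,\theta})\big|_{\theta=0},$$

$$f_t=e_1^\top H_t^{-1}f_{t,0},\qquad \psi_t=\pi_K\,(f_t-\Pi f_t).$$

**Theorem 1.** *Under Assumptions 1–3, for either bootstrap, there are $\delta>0$ and non-random functions $D$ and $D^*$ such that, with probability tending to one, uniformly in $t\in\mathbb G$ and $b\le B$,*

$$\begin{aligned}\widehat g(t)-g(t)&=D(t)+P_N\psi_t+O(N^{-\delta}n^{-1/2}),\\ \widehat g^{(b)}(t)-\widehat g(t)&=D^*(t)+P_N(\xi^{(b)}-1)\psi_t+O(N^{-\delta}n^{-1/2}).\end{aligned}$$

*Here $P\psi_t=0$ and $P\psi_t^2\asymp1/h$. Up to terms of order $N^{-\delta}n^{-1/2}$,*

$$|D|+|D^*|\le C\kappa,\qquad |D-D^*|\le\begin{cases}C\kappa^2&\text{(resampled target)},\\ C(\kappa^2+J^d/N)&\text{(fixed target)}.\end{cases}$$

*In particular, $D$ can be absorbed in the remainder when $c_2<c_{\rm lin}$.*

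**Remark 1.** Theorem 1 of AHZ subtracts $E(f_t\mid Z)$ where we subtract $\Pi f_t$. For the sieves considered here, that statement needs correction. Their conditions force $c_2<1/4$, hence $Jh\to0$. By (C.4) below, $P(\Pi f_t)^2=o(1/h)$, so asymptotically nothing is subtracted.

For a concrete case, take squared loss and a law from Appendix E.1 with uniform $Z$ and $\mu\not\equiv0$. The two leading terms then differ by a nonzero multiple of $P_N\{w_t\mu(X_1)\}$, up to $o_P(n^{-1/2})$. After scaling by $\sqrt n$, this difference has a nondegenerate normal limit. Coverage is unaffected, since the bootstrap reproduces $\psi_t$.

### 4.2 Validity of Uniform Confidence Bands

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $c_2<c_{\rm fix}$ for the fixed-target bootstrap, or $c_2<c_{\rm res}$ for the resampled-target bootstrap. Then, for every $\alpha\in(0,1)$,*

$$\mathbb P\{g(t)\in\widehat I(t)\text{ for all }t\in\mathcal T_0\}\to1-\alpha,$$

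*uniformly over laws satisfying the assumptions with the same constants. The width of the band is $O_P(\kappa+\sqrt{\log N/n})$.*

**Remark 2.** For splines, the conditions of AHZ require $\omega>2$. For the resampled target, Theorem 2 allows a choice of $K$ whenever $\omega\ge1/2$, at every admissible bandwidth. The two bootstraps have different critical exponents exactly when $d>2(1+c_1)/(1-c_1)$, which requires $d\ge4$.

### 4.3 Lower Bounds

Call $P$ a *null trial* if it satisfies Assumptions 1 and 2, $T$ is independent of $(X,Y)$, $Y$ is bounded, and $g\equiv0$. Then $\pi\equiv1$ belongs to the sieve. There is no confounding, no sieve error and no smoothing bias.

**Theorem 3.** *Fix the loss, the sieve, and sequences $h$ and $K$ as in Assumption 3. In each case below there are a single null trial, with uniform $Z$ and a continuous joint density, and a subsequence of sample sizes along which the stated limit holds.*

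*(a) If $c_2>c_{\rm lin}$, then $\min_{t\in\mathbb G}\sqrt n\,|\widehat g(t)-g(t)|\to\infty$ in probability.*

*(b) If $c_{\rm fix}<c_2\le c_{\rm res}$, the coverage of the fixed-target band tends to one.*

*(c) If $c_2>c_{\rm res}$, the coverage of both bands tends to zero.*

*In (b) and (c), the same trial works for every $\alpha\in(0,1)$ and every multiplier law in Assumption 3(iii). It also works when $\widehat\sigma$ is replaced by any positive data-dependent function.*

Thus all three exponents are sharp. In Theorem 3 the law of $Y$ oscillates rapidly with the covariates. The next result shows that the limit $c_{\rm res}$ persists for smooth laws, and that the fixed target can also destroy coverage.

**Theorem 4.** *Let $d\ge4$, and let $\mathcal V_1$ be the discontinuous piecewise linear functions. Fix the loss, and fix the remaining choices as in Assumption 3.*

*(a) If $c_2>c_{\rm res}$, there is a null trial with a $C^\infty$ density for which the coverage of both bands tends to zero as $N\to\infty$.*

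*(b) If $c_{\rm fix}<c_2\le c_{\rm res}$, there is a null trial with a continuous density for which the coverage of the fixed-target band tends to zero along a subsequence.*

**Remark 3.** These are limits of minimum-variance weighting and its bootstrap. They are not minimax bounds over all procedures, such as the higher-order estimators of Bonvini and Kennedy (2022). We do not settle the boundary exponents themselves. We also do not treat power series, data-driven $K$ and $h$, or bands for $g'$ and for contrasts.

## 5 Practical Details

Resampling the target keeps the closed form (3.1), and by Theorems 2 and 4(b) it can turn an invalid band into an exact one. When $c_2>c_{\rm lin}$, the band pays for the bias with extra width. The bootstrap mean $\bar g=B^{-1}\sum_b\widehat g^{(b)}$ removes this cost.

**Corollary 1.** *Centre the band at $2\widehat g-\bar g$, and use $\widehat g^{(b)}-\bar g$ in Step 3. Under the conditions of Theorem 2, the coverage tends to $1-\alpha$ and the width is $O_P(\sqrt{\log N/n})$.*

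## Appendix

## A Preliminary Results

The positive constants $c,C,\delta$ may change between lines and depend only on the constants in the assumptions. We write $R=\widetilde O(a)$ if, for all $\epsilon,A>0$, $\mathbb P(|R|>N^\epsilon a)\le N^{-A}$ for large $N$. All such bounds are uniform in their indices, so they hold simultaneously over polynomially many indices. Norms of functions of $O$ are taken in $L^q(P)$.

Put $\nu^\xi f=P_N(\xi f)-Pf$ and $\nu=\nu^1$. Bernstein's inequality gives

$$\nu^\xi f=\widetilde O\big(\|f\|_2N^{-1/2}+\|f\|_\infty N^{-1}\big).\tag{A.1}$$

A non-random function has *size* $\lambda\le1$ if $\|f\|_\infty\le C/h$ and $\|f\|_1\le C\lambda$. In that case (A.1) is $\widetilde O(\sqrt{\lambda/n}+1/n)$.

Let $\mathsf B$ be the vector of tensor-product B-splines. Its entries are nonnegative, sum to one, have supports of diameter $O(1/J)$ and overlap boundedly. They satisfy $\|\mathsf c^\top\mathsf B\|_q\asymp K^{-1/q}|\mathsf c|_q$ for $1\le q\le\infty$ (de Boor, 2001). Hence $G=K\,P(\mathsf B\mathsf B^\top)$ is banded, with eigenvalues in $[c,C]$. The series $G^{-1}=C^{-1}\sum_j(I-G/C)^j$ shows that the entries of $G^{-1}$ decay geometrically (Demko, 1977). The kernel $k(z,z')=K\mathsf B(z)^\top G^{-1}\mathsf B(z')$ of $\Pi$ therefore satisfies

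$$|k(z,z')|\le CKe^{-cJ|z-z'|}.\tag{A.2}$$

So $\Pi$ is bounded on $L^1$ and $L^\infty$, it preserves size, and $\|\pi_K-\pi\|_\infty\le CK^{-\omega}$.

A *link* is a finite-rank kernel $a(o,o')$ with $|a|\le CK$ whose $L^1(P)$ norm in either argument is at most $C$, uniformly in the other. A *chain* of length $m$ with end function $r$ is

$$W=\int a_1(o_1,o_2)\cdots a_{m-1}(o_{m-1},o_m)\,r(o_m)\,\nu_1(do_1)\cdots\nu_m(do_m),$$

where the $a_j$ are links and each $\nu_j$ is $\nu$ or $\nu^\xi$.

**Lemma A.1.** *Fix $m\ge2$ and let $r$ have size $\lambda$. Then $EW=P(\gamma r)$, where $\gamma$ does not depend on $r$ and $\|\gamma\|_\infty\le C\kappa^{\lceil m/2\rceil}$. For every even $q$,*

$$\{E(W-EW)^q\}^{1/q}\le C_q\,\kappa^{m/2-1}\big(\sqrt{\kappa\lambda/n}+1/n\big).$$

*Proof.* The chain is a finite sum of products of centred sample means. Take $q\ge1$ copies of it, with $qm$ vertices in all. By the formula of Leonov and Shiryaev (1959), the $q$th cumulant of $W$ is a sum over the partitions $\tau$ of the vertices that connect all the copies. Each partition contributes the product of the joint cumulants of its blocks.

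Singleton blocks contribute zero. A block of $j\ge2$ vertices contributes $N^{1-j}$ times a cumulant of one observation. Expand these last cumulants into moments. We obtain boundedly many terms, indexed by $\tau$ and a refinement $\tau'$ of it. If the two partitions have $v$ and $v'$ blocks, the term is a bounded coefficient times $N^{v-qm}I(\tau')$. Here $I(\tau')$ integrates all links and end functions, with one independent $P$-distributed variable for each block of $\tau'$.

Form the multigraph whose nodes are the blocks of $\tau'$ and whose edges are the $q(m-1)$ links. Let it have $l$ components. Merging $\tau'$ into $\tau$ connects the graph, so $l-1\le v'-v$.

In each component choose a spanning tree rooted at an end function. Bound the links outside the trees by $CK$ and the other $q-l$ end functions by $C/h$. Then integrate from the leaves. This gives

$$|I(\tau')|\le C\lambda K^{q(m-1)-v'+l}h^{l-q}.$$

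The term is therefore at most

$$C\lambda\,N^{v-v'}\kappa^{q(m-1)-v'+l}\,n^{l-q}\le C\lambda\,\kappa^{q(m-1)-v+1}n^{1-q}.$$

In the last step we bounded $l-1$ of the factors $N^{-1}$ by $n^{-1}$, and the other $v'-v-l+1$ by $\kappa$.

Since $v\le qm/2$, the $q$th cumulant is at most $C\kappa^{q(m/2-1)}(\kappa\lambda/n)\,n^{2-q}$. Central moments are sums of products of cumulants of order at least two, so the moment bound follows.

For $q=1$, leave the root variable unintegrated. Each term then contributes to $\gamma$ a function bounded by

$$C\kappa^{m-v}K^{v-v'},\qquad v\le\lfloor m/2\rfloor.\tag{A.3}$$

This proves the claim about the mean. ∎

## B Expansion of the Weights

The original sample is included throughout as the case $\xi=\eta=1$. Define

$$\bar k(z,z')=\int k\{z,(t',x)\}\,dP_X(x)+\int k\{z,(t,x')\}\,dP_T(t),$$

and put $\ell(z)=k(z,z)$ and $\bar\ell(z)=\bar k(z,z)$. By (A.2), both $k$ and $\bar k$ are links, and $|\bar k|\le CJ^d$.

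For a function $f$ put $r=f-\Pi f$, and let

$$F_T(t)=\int\Pi f(t,x)\,dP_X(x),\qquad F_X(x)=\int\Pi f(t,x)\,dP_T(t).$$

Finally let $\varrho=(n^{-1/4}+\kappa)n^{-1/2}$.

**Lemma B.1.** *We have $\|\widehat\pi^\xi-\pi_K\|_\infty=\widetilde O(\sqrt\kappa)$. There is a non-random function $\beta_\xi(z)$ such that, for $f$ of size at most one,*

$$S(f):=P_N(\xi\widehat\pi^\xi f)=P\{(\pi_K+\beta_\xi)f\}+\nu^\xi(\pi_Kr)+\nu^\eta(F_T+F_X)+W(f)+\widetilde O(\varrho).\tag{B.1}$$

*Here $W(f)$ is a sum of two centred chains of length two with end function $r$. Moreover,*

$$\beta_\xi=N^{-1}(I-\Pi)\big\{E(\xi\eta)\,\bar\ell-E(\xi^2)\,\ell\pi_K\big\}+O(\kappa^2).\tag{B.2}$$

*If $\pi\equiv1$, the remainder in (B.2) equals*

$$N^{-2}(I-\Pi)\big\{E(\xi^3)\,\ell^2-(E\xi^2)^2\,\Gamma\big\}+O(\kappa^3+\kappa^2/J),\tag{B.3}$$

*where*

$$\Gamma(z)=\ell(z)\,\Pi\ell(z)+\int k(z,z')^3\,dP(z')+\int k(z,z')^2\ell(z')\,dP(z').$$

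*Proof.* By (3.1), $P_N(\xi\widehat\pi^\xi u)=\widehat Q^\eta u$ for all $u\in\mathcal V$. Taking $u=k(z,\cdot)$ gives $(I+\Delta)\widehat\pi^\xi=\widehat\pi_0$, where

$$\Delta u(z)=\nu^\xi\{k(z,\cdot)u\},\qquad \widehat\pi_0(z)=\widehat Q^\eta k(z,\cdot).$$

In the B-spline basis, $\Delta$ has matrix $G^{-1}K\nu^\xi(\mathsf B\mathsf B^\top)$. The factor $K\nu^\xi(\mathsf B\mathsf B^\top)$ is banded, and its entries are $\widetilde O(\sqrt\kappa)$ by (A.1). So $\Delta$ has norm $\widetilde O(\sqrt\kappa)$ on $(\mathcal V,\|\cdot\|_\infty)$.

For a product B-spline $u=u_Tu_X$,

$$\widehat Q^\eta u=\frac N{N-1}P_N(\eta u_T)P_N(\eta u_X)-\frac1{N-1}P_N(\eta^2u).$$

By (A.1), $J\nu^\eta u_T=\widetilde O(\sqrt{J/N})$ and $J^d\nu^\eta u_X=\widetilde O(\sqrt{J^d/N})$. Hence, in the supremum norm,

$$\widehat\pi_0=\pi_K+\widehat\pi_1+\widetilde O(\sqrt K/N),\qquad \widehat\pi_1(z)=\nu^\eta\bar k(z,\cdot)=\widetilde O(\sqrt\kappa).$$

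This proves the first claim. Note also that $\sqrt K/N=\sqrt{\kappa h}\,n^{-1/2}\le C\varrho$, because $h\le Cn^{-1/4}$.

The balancing equations and $r\perp\mathcal V$ give the exact identity

$$S(f)=P(\widehat\pi_0f)+\nu^\xi(\widehat\pi^\xi r).$$

Choose a fixed $j_0\ge6$ with $\kappa^{j_0/2}\le1/N$, and substitute

$$\widehat\pi^\xi=\sum_{j<j_0}(-\Delta)^j(\pi_K+\widehat\pi_1)+\widetilde O(\varrho).$$

We have $P(\widehat\pi_1f)=\nu^\eta(F_T+F_X)$. The term $\nu^\xi(r\Delta^j\pi_K)$ is a chain of length $j+1$, and $\nu^\xi(r\Delta^j\widehat\pi_1)$ is a chain of length $j+2$.

Let $P(\gamma r)$ be the total mean of the chains of length at least two, and set $\beta_\xi=(I-\Pi)\gamma$. By Lemma A.1, centred chains of length at least three are $\widetilde O(\varrho)$. This proves (B.1).

The two chains of length two have means $-N^{-1}E(\xi^2)P(\ell\pi_Kr)$ and $N^{-1}E(\xi\eta)P(\bar\ell r)$. The centring terms vanish because $r\perp\mathcal V$. Longer chains contribute $O(\kappa^2)$, which proves (B.2).

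Now let $\pi\equiv1$. By (A.3), up to $O(\kappa^3+\kappa^2/K)$ we need only the terms with $\tau'=\tau$ in which $\tau$ is one triple or two pairs.

If such a chain begins with $\bar k$, its first link is a loop or lies on a cycle, since the first vertex is not a singleton. That link can be left out of the spanning tree and bounded by $CK/J$. The term is then $O(\kappa^2/J)$.

For the other chains, the triple gives $N^{-2}E(\xi^3)\ell^2$. The pairings $12|34$, $13|24$ and $14|23$ give the three terms of $\Gamma$, each with coefficient $-N^{-2}(E\xi^2)^2$. ∎

## C Proof of Theorem 1

Fix $t\in\mathbb G$ and drop it from the notation.

**Step 1: the population equation.** Let $\bar S(\theta)=P\{(\pi_K+\beta_\xi)f_\theta\}$. For large $N$, the weight $\pi_K+\beta_\xi$ is bounded away from zero. By Assumption 2, $-\bar S$ is the gradient of a strongly convex function on a fixed ball about zero. Its Hessian is Lipschitz and equals $H+O(\kappa+\|\pi_K-\pi\|_\infty+|\theta|)$. By (2.1),

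$$\bar S(0)=P(\beta_\xi f_0)+O(h^2+K^{-\omega}).$$

Hence $\bar S$ has a zero $\theta^\xi$ in this ball, and

$$\theta^\xi=H^{-1}\bar S(0)+O\big\{(\kappa+\|\pi_K-\pi\|_\infty+|\bar S(0)|)\,|\bar S(0)|\big\}.\tag{C.1}$$

Let $H_\xi=-\partial_\theta\bar S(\theta^\xi)$, and define

$$D=e_1^\top\theta^1,\qquad D^*=e_1^\top(\theta^\xi-\theta^1).$$

The bound on $|D|+|D^*|$ follows from (C.1) and (B.2). Also,

$$D-D^*=e_1^\top H^{-1}P\{(2\beta_1-\beta_\xi)f_0\}+O(\kappa^2+h^2+K^{-\omega}).$$

Since $E\xi^2=2$, formula (B.2) gives

$$2\beta_1-\beta_\xi=\{2-E(\xi\eta)\}N^{-1}(I-\Pi)\bar\ell+O(\kappa^2).$$

The coefficient $2-E(\xi\eta)$ is zero for the resampled target and one for the fixed target. This proves the bounds on $|D-D^*|$.

**Step 2: the sample equation.** We use a convexity argument in the manner of Hjort and Pollard (1993). Since $\mathcal L'$ is monotone, Assumption 2(ii) shows that $f_\theta-f_{\theta^\xi}$ has size $|\theta-\theta^\xi|$.

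Fix a small $\epsilon>0$, and put $\varepsilon=N^{3\epsilon}\varrho$. Take a non-random $\varepsilon$-net of the ball $|\theta-\theta^\xi|\le N^\epsilon n^{-1/2}$. By (A.1) and Lemmas A.1 and B.1, at all points of the net, outside an event of probability at most $N^{-A}$,

$$S(f_\theta)=-H_\xi(\theta-\widetilde\theta)+O(\varepsilon),\qquad \widetilde\theta=\theta^\xi+H_\xi^{-1}S(f_{\theta^\xi}).$$

Moreover $\widetilde\theta-\theta^\xi=\widetilde O(n^{-1/2})$.

By Lemma B.1 we may assume that $\widehat\pi^\xi>0$. The sample criterion is then convex in $\theta$, with subgradient $-S(f_\theta)$.

Let $\theta'=\widetilde\theta+\lambda u$, where $|u|=1$ and $\lambda\ge2C_0\varepsilon$. Choose a net point $\theta$ within $\varepsilon$ of $\widetilde\theta+C_0\varepsilon u$. The criterion at $\theta'$ exceeds that at $\theta$ by at least

$$\big\langle C_0\varepsilon H_\xi u+O(\varepsilon),\ (\lambda-C_0\varepsilon)u+O(\varepsilon)\big\rangle .$$

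This is positive if the constant $C_0$ is large. So minimizers exist, and all lie within $2C_0\varepsilon$ of $\widetilde\theta$.

Apply (B.1) to $f^\xi=e_1^\top H_\xi^{-1}f_{\theta^\xi}$. With $r$, $F_T$, $F_X$ and $W$ built from $f^\xi$, we obtain

$$\widehat g^\xi-g=e_1^\top\theta^\xi+\nu^\xi(\pi_Kr)+\nu^\eta(F_T+F_X)+W+\widetilde O(\varrho).\tag{C.2}$$

**Step 3: the linear term.** Lemma A.1 gives $W=\widetilde O(N^{-\delta}n^{-1/2})$. The difference $f^\xi-f_t$ has size $N^{-\delta}$, so by (A.1) we may replace $f^\xi$ by $f_t$ in the two linear terms. It remains to show that, for $f=f_t$,

$$\|F_T+F_X\|_2\le CN^{-\delta}h^{-1/2}.\tag{C.3}$$

By (A.2), $|\Pi f_t(t',x)|\le C\int Je^{-cJ|t'-t''|}w_t(t'')\,dt''$. Therefore

$$\|F_X\|_\infty\le C,\qquad \|\Pi f_t\|_2^2\le\|\Pi f_t\|_\infty\|\Pi f_t\|_1\le CJ.\tag{C.4}$$

Next, $\pi\,dP=dP_T\,dP_X$ on $[0,1]^{d+1}$, so

$$\|F_T\|_2^2=P(\pi F_T\,\Pi f_t)=P(\pi F_Tf_t)-P\{f_t\,(I-\Pi)(\pi F_T)\}.$$

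By (2.1), $|E(\pi f_t\mid T)|\le Ch^2w_t$. The first term is thus at most $Ch^{3/2}\|F_T\|_2$.

For the second term, write $F_T=\sum_a\mathsf c_a\mathsf B_a$ and pick $z_a$ in the support of $\mathsf B_a$. The spline $\sum_a\mathsf c_a\pi(z_a)\mathsf B_a$ is within $CJ^{-s_0}\|F_T\|_2$ of $\pi F_T$ in $L^2$. The second term is thus at most $CJ^{-s_0}h^{-1/2}\|F_T\|_2$. This proves (C.3).

We conclude that

$$\widehat g^\xi-g=e_1^\top\theta^\xi+P_N(\xi\psi_t)+\widetilde O(N^{-\delta}n^{-1/2}),$$

which gives both representations. Finally, $P\psi_t=0$ by orthogonality, $\psi_t$ has size one, and $P\psi_t^2\ge E\operatorname{Var}(\psi_t\mid Z)\ge c/h$. ∎

## D Proof of Theorem 2 and Corollary 1

The drift can be polynomially larger than the standard error. Consistency of $\widehat\sigma$ is therefore not enough, and we need a rate.

**Lemma D.1.** *Under Assumptions 1–3 there is a non-random $s(t)$ such that*

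$$\widehat\sigma(t)/s(t)=1+\widetilde O(n^{-1/4}+\kappa),\qquad Ns(t)^2=\{1+O(N^{-\delta})\}P\psi_t^2 .$$

*Proof.* In the notation of (C.2), let $\widetilde\psi=\pi_Kr$ for the fixed target, and $\widetilde\psi=\pi_Kr+F_T+F_X$ for the resampled target. Put $s^2=P\widetilde\psi^2/N$. Step 3 above proves the second claim.

By (C.2), $\widehat g^{(b)}$ equals a function of the data alone, plus $L+W+\widetilde O(\varrho)$, where $L=P_N(\xi-1)\widetilde\psi$. A star denotes conditioning on the data. By (A.1), Lemma A.1 and Markov's inequality,

$$\operatorname{Var}^*L=s^2+\widetilde O(n^{-3/2}),\qquad \operatorname{Var}^*W=\widetilde O(\kappa/n+n^{-2}).$$

Consider one of the two chains in $W$, with link $a$. If both its measures are $\nu^\xi$, its conditional covariance with $L$ is

$$\frac1N\iint a(o',o)r(o)\big\{\widetilde\psi(o)\,\nu(do')P_N(do)+\widetilde\psi(o')\,P_N(do')\nu(do)\big\}+\frac{E(\xi-1)^3}{N^2}P_N\{a(O,O)r\widetilde\psi\}.$$

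If its first measure is $\nu$, only the first term is present.

Write $\widetilde\psi/N=h\widetilde\psi/n$, where $h\widetilde\psi$ is bounded, and write $P_N=P+\nu$. The double integral becomes $n^{-1}$ times a sum of chains of lengths one and two, with end functions of size one. It is therefore $\widetilde O\{(n^{-1/2}+\kappa)/n\}$. The last term is $\widetilde O(\kappa/n)$. Hence

$$\operatorname{Var}^*(L+W)=s^2\{1+\widetilde O(n^{-1/2}+\kappa)\}.$$

The conditional $L^q$ norms of $L+W$ are $\widetilde O(n^{-1/2})$ for every $q$. By Rosenthal's inequality, the sample variance over $B$ draws adds a relative error $\widetilde O(B^{-1/2})=\widetilde O(n^{-1/4})$. The remainder in (C.2) changes the sample standard deviation by $\widetilde O(\varrho)$. ∎

*Proof of Theorem 2.* The restriction on $c_2$ gives $\kappa\le CN^{-\delta}n^{-1/4}$ and $|D-D^*|\le CN^{-\delta}n^{-1/2}$. By Theorem 1 and Lemma D.1, replacing $\widehat\sigma$ by $s$ changes each studentized deviation by

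$$\widetilde O\{(1+\kappa\sqrt n)\,n^{-1/4}\}=\widetilde O(N^{-\delta}).$$

Put $M=\max_{\mathbb G}|\widehat g-g|/\widehat\sigma$. Up to errors $\widetilde O(N^{-\delta})$,

$$M=\max_{t\in\mathbb G}\frac{|D(t)+P_N\psi_t|}{s(t)},\qquad M_b=\max_{t\in\mathbb G}\frac{|D(t)+P_N(\xi^{(b)}-1)\psi_t|}{s(t)}.\tag{D.1}$$

The event that either maximum is at most $x$ is a rectangle for the centred sums, however large $D$ is.

We use three results for rectangles in $\mathbb R^m$. In each, the coordinate variances are bounded below.

(i) Let $U_i$ be independent and centred, with $N^{-1}\sum_iE|U_{ij}|^{2+l}\le b_N^l$ for $l=1,2$, and $E\exp(|U_{ij}|/b_N)\le2$. Then $N^{-1/2}\sum_iU_i$ and the Gaussian vector with the same covariance give rectangles probabilities that differ by at most $C\{b_N^2\log^7(mN)/N\}^{1/6}$ (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).

(ii) Two centred Gaussian vectors whose covariance entries differ by at most $\varepsilon$ give rectangles probabilities that differ by at most $C\sqrt\varepsilon\log m$ (Chernozhukov, Chetverikov, Kato and Koike, 2022, Proposition 2.1).

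(iii) Moving each face of a rectangle by $\varepsilon$ changes its Gaussian probability by at most $C\varepsilon\sqrt{\log m}$ (Nazarov's inequality; Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1).

Apply (i) to $U_{it}=\psi_t(O_i)/\{\sqrt Ns(t)\}$ with $b_N=Ch^{-1/2}$. Apply it also, given the data, to $(\xi_i-1)U_{it}$. The two covariance matrices differ entrywise by $\widetilde O(n^{-1/2})$, by (A.1), so (ii) applies.

Let $\mathcal G$ be the centred Gaussian vector with the covariance of $U_1$, and let $\mathsf F_N$ be the continuous distribution function of $\max_t|D(t)/s(t)+\mathcal G_t|$. By (i)–(iii), the distribution function of $M$ is uniformly within $o(1)$ of $\mathsf F_N$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the conditionally independent maxima in (D.1). It shows that the empirical distribution function of the $M_b$ is uniformly within $o_P(1)$ of $\mathsf F_N$.

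For every small $\epsilon>0$, $\widehat C_\alpha$ therefore lies between the $1-\alpha-\epsilon$ and $1-\alpha+\epsilon$ quantiles of $\mathsf F_N$ with probability tending to one. Hence $\mathbb P(M\le\widehat C_\alpha)\to1-\alpha$. The function $g$ is within $O(N^{-2})$ of its linear interpolant, and (iii) absorbs this error.

The width bound follows from $\max_t|\mathcal G_t|=O_P(\sqrt{\log N})$. All estimates depend only on the constants in the assumptions, which gives uniformity. ∎

*Proof of Corollary 1.* The average of the $B$ multiplier terms is $\widetilde O\{(nB)^{-1/2}\}$. Thus $\bar g-\widehat g=D^*+\widetilde O(N^{-\delta}n^{-1/2})$. So (D.1) holds for the recentred statistics with $D$ replaced by zero, and the same proof applies. ∎

## E Proof of Theorem 3

### E.1 Null trials with a prescribed conditional score

Take a $C^\infty$ density that is positive exactly on $(-1,1)$. Since $\mathcal L'$ is negative to the left of zero and positive to the right, some shift $\phi$ of this density, by less than one, satisfies $\int\mathcal L'\phi=0$.

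The density $\phi$ is positive near zero. Hence $\mathcal L'$ has positive variance under $\phi$, and $\Lambda_0(u)=\int\mathcal L'(y+u)\phi(y)\,dy$ is smooth with $\Lambda_0'(0)=\int\phi\,d\mathcal L'>0$.

Let $T$ be uniform and independent of $X$, and let $X$ have a continuous positive density. Let $\mu$ be continuous and sufficiently small, with $E\mu(X_1)=0$. Given $Z$, draw $Y$ from $\phi$ shifted by $\Lambda_0^{-1}\{\mu(X_1)\}$.

This is a null trial with $E\{\mathcal L'(Y)\mid Z\}=\mu(X_1)$. The constants in Assumption 2 do not depend on $\mu$.

For such a law, $H_t$ is diagonal and does not depend on $t$. Let $H_{11}$ be its first entry. Since $Pf_{t,0}=0$, formula (C.1) becomes

$$H_{11}\,e_1^\top\theta^\xi=\int w_t(t')\bar\beta_\xi(t')\,dt'+O(\kappa\|\bar\beta_\xi\|_\infty),\qquad \bar\beta_\xi(t')=\int\beta_\xi(t',x)\mu(x_1)\,dP_X(x).\tag{E.1}$$

We also use the following fact. If $\chi$ has period $1/J$ and mean $\bar\chi$, and $u\in C_c^\infty$ is supported in $[0,1]$, then $A$ integrations by parts give

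$$\Big|\int(\chi-\bar\chi)u\Big|\le C_AJ^{-A}\|\chi\|_\infty\|u^{(A)}\|_\infty .\tag{E.2}$$

### E.2 Two test functions

Let $Z$ be uniform. Then $k$ is a product of copies of the univariate projection kernel $k_1$, and $\Pi$ is a product of copies of the univariate projection $\Pi_1$. With $\ell_1(x)=k_1(x,x)$,

$$\ell=\ell_1(t)\prod_i\ell_1(x_i),\qquad \bar\ell=\ell_1(t)+\prod_i\ell_1(x_i).$$

In univariate notation, $\ell_1=J\mathsf B^\top G^{-1}\mathsf B$ with $G=J\int\mathsf B\mathsf B^\top$. Hence $\ell_1\asymp J$.

On a knot interval inside $[1/4,3/4]$, write $x=(l+y)/J$. Then $\ell_1$ is a polynomial of degree $2p$ in $y$, with leading coefficient $J\mathsf v^\top G^{-1}\mathsf v\asymp J$. Here $\mathsf v\ne0$ lists the coefficients of $y^p$ in the B-splines. Up to an index shift, it is the same vector on all these intervals.

For $i=1,2$, choose $\varphi_i\in C_c^\infty(0,1)$ with

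$$\int\varphi_i(y)y^j\,dy=\mathbb 1\{j=2ip\},\qquad 0\le j\le4p.$$

Let $\Phi_{i,J}(x_1)=\sum_l\varphi_i(Jx_1-l)$, summed over the knot intervals inside $[1/4,3/4]$. Both functions have integral zero and are orthogonal to $\mathcal V_1$. Also,

$$A_1:=\int\Phi_{1,J}(x_1)\prod_i\ell_1(x_i)\,dx\asymp J^d,\qquad A_2:=\int\Phi_{2,J}(x_1)\prod_i\ell_1(x_i)^2\,dx\asymp J^{2d},$$

and both are positive. On each knot interval, $\ell$, $\bar\ell$ and $\Gamma$ have degree at most $3p$ in $x_1$. They are therefore orthogonal to $\Phi_{2,J}$.

### E.3 A single law

Choose $N_1$ large and $N_{j+1}\ge\exp(N_j^2)$. Set

$$\mu=-\sum_j\big\{a_1(N_j)\Phi_{1,J(N_j)}+a_2(N_j)\Phi_{2,J(N_j)}\big\},$$

with amplitudes $0\le a_i(N)\le1/\log N$ chosen below. This function is continuous and small. Fix $N=N_j$. We show that only the $j$th summand matters.

The later summands are $O(N^{-2})$ in the supremum norm.

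The earlier summands add up to a function $u\in C_c^\infty$, supported in $[1/4,3/4]$, with $\int u=0$ and $\|u^{(A)}\|_\infty\le C_A(\log N)^A$. Each explicit term of (B.2)–(B.3) is a sum of products of univariate factors. The factor in $x_1$ is $\chi$ or $\Pi_1\chi$, where $\chi$ is one of

$$1,\quad \ell_1,\quad \ell_1^2,\quad \ell_1\Pi_1\ell_1,\quad \int k_1(\cdot,x')^3dx',\quad \int k_1(\cdot,x')^2\ell_1(x')\,dx' .$$

Truncate the series for $G^{-1}$ after $\lfloor\epsilon J\rfloor$ terms, with $\epsilon$ small and fixed. This changes $k_1$ by $O(e^{-cJ})$. The truncated kernel vanishes for $|x-x'|>1/100$. For $x\in[1/10,9/10]$ it is invariant under a joint shift by $1/J$, because $G$ is shift invariant away from the endpoints.

Each factor above thus agrees on $[1/4,3/4]$ with a $1/J$-periodic function, up to $O(e^{-cJ})$. By (E.2), $u$ contributes $O(N^{-2})$ to the explicit terms.

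Combining this with Appendix E.2 and Lemma B.1 gives

$$\bar\beta_\xi(t)=\frac{a_1A_1}N\big\{E(\xi^2)\ell_1(t)-E(\xi\eta)\big\}-\frac{a_2A_2}{N^2}E(\xi^3)\ell_1(t)^2+O(R),$$

where $R=a_1\kappa^2+\kappa^3+\kappa^2/J$. By (E.1), uniformly in $t\in\mathcal T_0$,

$$H_{11}D=\frac{a_1A_1}N\int w_t(\ell_1-1)+O(\kappa^2),\tag{E.3}$$

$$H_{11}(D-D^*)=-\frac{a_1A_1}N\{2-E(\xi\eta)\}+\frac{a_2A_2}{N^2}\{E(\xi^3)-2\}\int w_t\ell_1^2+O(R).\tag{E.4}$$

The stochastic terms in Theorem 1 are $\widetilde O(n^{-1/2})$, simultaneously in $t$ and $b$.

*Parts (a) and (b).* Take $a_1=1/\log N$ and $a_2=0$. By (E.3), $D\asymp\kappa/\log N$. This exceeds $n^{-1/2}$ by a power of $N$ when $c_2>c_{\rm lin}$, which proves (a).

In (b), $\kappa^2=O(n^{-1/2})$, while $J^d/N$ exceeds $n^{-1/2}$ by a power of $N$. By (E.4), $D^*-D\asymp J^d/(N\log N)$ and is positive. With probability tending to one,

$$\widehat g^{(b)}(t)-\widehat g(t)>\widehat g(t)>0\quad\text{for all }t\in\mathbb G\text{ and }b\le B.$$

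For any studentization, every $M_b$ then exceeds $M$, and the band covers $g\equiv0$.

*Part (c).* Take $a_1=\kappa N^\delta$ and $a_2=1/\log N$, with $0<\delta<\min\{1-c_2,\ c_2/(d+1)\}$. By the Cauchy–Schwarz inequality, nonnegative multipliers satisfy

$$E\xi^3\ge(E\xi^2)^2/E\xi=4 .$$

The second term of (E.4) is therefore positive and of order $\kappa^2/\log N$. It dominates the other terms. Also $D\asymp\kappa^2N^\delta$, so $D^*\sim D>0$.

Since $\kappa^2$ exceeds $n^{-1/2}$ by a power of $N$, with probability tending to one,

$$0<\widehat g^{(b)}(t)-\widehat g(t)<\widehat g(t)\quad\text{for all }t\in\mathbb G\text{ and }b\le B.$$

For any studentization, every $M_b$ is then smaller than $M$, and the band misses $g\equiv0$. ∎

## F Proof of Theorem 4

Since $d\ge4$, we have $c_2/(d+1)<1/5<c_1$. Hence $Jh\to0$.

Let $T,X_1,\dots,X_d$ be independent, and let all but $X_1$ be uniform. Give $X_1$ a smooth positive density $\rho$ that equals $1/2$, $1$ and $3/2$ on $(0,1/10)$, $(1/5,4/5)$ and $(9/10,1)$, respectively.

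Choose a smooth $\mu$, compactly supported in the union of these intervals, with

$$\int\mu\rho=0,\qquad \int\mu=-a_1,\qquad \int\mu/\rho=-a_2 .$$

This is possible, linearly in $(a_1,a_2)$, because the three values of $\rho$ are distinct. The amplitudes $a_1,a_2>0$ are now small constants. Define $Y$ as in Appendix E.1.

The projection acts cell by cell. For large $J$, on each cell that meets the support of $\mu$,

$$k=J^{d+1}\rho^{-1}\prod_{i=0}^d(1+3y_iy_i'),$$

where $y_i\in[-1,1]$ are local coordinates. The univariate factors of the terms in (B.2)–(B.3) are even polynomials, so projecting them gives their means.

| Term | Univariate factor | Mean |
|---|---|---|
| $\ell$ | $1+3y^2$ | $2$ |
| $\ell^2$ | $(1+3y^2)^2$ | $24/5$ |
| $\ell\,\Pi\ell$ | $2+6y^2$ | $4$ |
| $\int k^3$ | $1+9y^2$ | $4$ |
| $\int k^2\ell$ | $2+42y^2/5$ | $24/5$ |

By (E.2), in computing $\bar\beta_\xi$ we may average over the local coordinates of $x$, with an error $O(N^{-2})$. The term in $\bar\ell$ then vanishes, because $\int\mu\rho=0$.

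Let $y$ be the local coordinate of $t$, and let $\kappa_0=J^{d+1}/N\asymp\kappa$. We obtain

$$\bar\beta_\xi(t)=a_1\kappa_0E(\xi^2)\,2^d(3y^2-1)-a_2\kappa_0^2\Psi_\xi(y)+o(\kappa^2),$$

where

$$\Psi_\xi(y)=E(\xi^3)\Big(\frac{24}5\Big)^d\Big\{(1+3y^2)^2-\frac{24}5\Big\}-(E\xi^2)^2\Big\{5\cdot4^d+\frac{14}5\Big(\frac{24}5\Big)^d\Big\}(3y^2-1).$$

Even polynomials in $y$ are continuous across knots and are $CJ$-Lipschitz in $t$. Averaging them against $w_t$ changes them by $O(Jh)=o(1)$. By (E.1),

$$H_{11}D=a_1\kappa_02^d(3y^2-1)+o(\kappa),\qquad D^*=D+o(\kappa),\tag{F.1}$$

$$H_{11}(D-D^*)=a_2\kappa_0^2\{\Psi_\xi(y)-2\Psi_1(y)\}+O(a_1\kappa^2)+o(\kappa^2).\tag{F.2}$$

The constant in $O(a_1\kappa^2)$ does not depend on $a_1$ or $a_2$.

*Part (a).* Since $E\xi^2=2$ and $E\xi^3\ge4$,

$$\Psi_\xi(1)-2\Psi_1(1)=(E\xi^3-3)\frac{56}5\Big(\frac{24}5\Big)^d-20\cdot4^d>0 .$$

The inequality holds because $(6/5)^d>25/14$ for $d\ge4$.

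Choose $y_0\in(\sqrt{2/3},1)$ such that $\Psi_\xi-2\Psi_1$ is positive on $y_0\le|y|\le1$. Then choose $a_1/a_2$ so small that (F.2) gives $D-D^*\ge c\kappa^2$ there. With probability tending to one,

$$0<\widehat g^{(b)}(t)-\widehat g(t)<\widehat g(t)\quad\text{for all }b\text{ and all }t\in\mathbb G\text{ with }|y|\ge y_0 .\tag{F.3}$$

By (C.4) and $Jh\to0$,

$$hP\psi_t^2\to H_{11}^{-2}E\{\mathcal L'(Y)^2\}\int\mathcal K^2$$

uniformly in $t$. Lemma D.1 then gives $\max_{\mathbb G}\widehat\sigma/\min_{\mathbb G}\widehat\sigma\to1$ in probability.

For $|y|<y_0$ we have $|3y^2-1|\le3y_0^2-1<2$. At a grid point nearest to a knot, $3y^2-1=2-o(1)$. By (F.1), with probability tending to one, all studentized bootstrap deviations at points with $|y|<y_0$ are smaller than $M$. By (F.3), the same holds at the remaining points. So $M_b<M$ for every $b$, and the band misses $g$.

*Part (b).* Add $\sum_j\Phi_{1,J(N_j)}/\log N_j$ to $\mu$, with $N_j$ as in Appendix E.3. This function is supported where $\rho=1$.

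At $N=N_j$, the other summands are negligible, as in Appendix E.3. The $j$th summand changes $D$ and $D^*$ by $O(\kappa/\log N)$, so (F.1) still holds. Its sign is opposite to the one used in (E.4). For the fixed target we therefore get

$$H_{11}(D-D^*)=\frac{A_1}{N\log N}+O(\kappa^2).$$

When $c_{\rm fix}<c_2\le c_{\rm res}$, the first term exceeds both $\kappa^2$ and $n^{-1/2}$ by a power of $N$. Hence (F.3) holds along the subsequence, and the proof ends as in part (a). ∎
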